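# Spectral correlations in nearly periodic chains: a sharp limit to first-order perturbation theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dittrich, Mehlig, Schanz, Smilansky, Pollner and Vattay gave a first-order formula for the spectral form factor of an Anderson ring of $N$ sites with Gaussian disorder of strength $\sigma$. We determine how far it holds. For $\sigma\to0$, and after averaging over time windows $[T,2T]$, the formula is asymptotically correct uniformly in $T$ if and only if $\sigma N^{3/4}\to0$. This threshold lies deep inside the metallic range $\sigma\ll N^{-1/2}$. If $\sigma N^{3/4}\to\infty$, the formula is too large by an unbounded factor at suitable times. The obstruction is the damping of the van Hove tail. We obtain this damping to all orders, for bounded $\sigma^2t^{3/2}$ and large times below the round-trip time, in chains with any number of non-touching bands with nondegenerate extrema. An extremum which shares its energy with no other is damped by a universal factor: the Laplace transform of the Brownian excursion area, at a complex argument.

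## I. INTRODUCTION

Translation invariance leaves two marks on the levels of a ring. They crowd together at the band extrema, and they form doublets of opposite momenta. Disorder removes both marks. We show that it does so on very different time scales, and that this sets the range of validity of the existing theory.

We consider $H=H_0+\sigma V$ on $\ell^2(\mathbb Z_N)\otimes\mathbb C^m$. The periodic part has the kernel
$$H_0(x,y)=N^{-1}\sum_k e^{ik(x-y)}h(k),$$
where $k$ runs over the $N$ Bloch momenta and the symbol $h(k)$ is a fixed Hermitian trigonometric polynomial. The disorder acts in cell $x$ as $V_x=\sum_a\omega_{xa}B_a$, with finitely many fixed Hermitian matrices $B_a$ and independent standard Gaussians $\omega_{xa}$. The form factor is
$$K(t)=\frac{\mathbb E|S(t)|^2}{mN},\qquad S(t)=\mathrm{Tr}\,e^{-itH},$$
and $K_0$ denotes its value at $\sigma=0$. The *Anderson ring* is the case $m=1$, $h=2-2\cos k$, $V_x=\omega_x$. For this model the scaled time of [1] is $\tau=2t/\pi N$.

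The form factor of periodic chains was studied in [2,3]. For the ring, after smoothing, it has two features [1].

- For $1/N\ll\tau<1/\pi$, the van Hove singularities produce the tail $1/\pi^2\tau$.
- For large $\tau$, the doublets produce a plateau of height 2.

Treating the disorder to first order in each doublet, the authors of [1] obtained
$$K_{\rm p}(t)=1+A(2\alpha)+A(\alpha)^2\,[K_0(t)-2],\qquad \alpha=\frac{\sigma t}{\sqrt N}. \tag{1}$$
Here $A(\alpha)=\mathbb E\cos(\alpha|Z|)$, and $Z$ is a standard complex Gaussian. Note that $K_{\rm p}\ge0$, since $1+A(2\alpha)-2A(\alpha)^2$ is twice a variance.

There are two natural guesses for the range of (1). The first-order shifts, of size $\sigma/\sqrt N$, are small compared with *all* gaps between doublets when $\sigma\ll N^{-3/2}$. They are small compared with *typical* gaps when $\sigma\ll N^{-1/2}$, which is the metallic range. The answer lies strictly between the two. Write $\langle f\rangle_T=T^{-1}\int_T^{2T}f(t)\,dt$.

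**Theorem 1.** *For the Anderson ring, let $N\to\infty$ and $0<\sigma=\sigma_N\to0$. Then*
$$\sup_{T>0}\frac{|\langle K\rangle_T-\langle K_{\rm p}\rangle_T|}{1+\langle K_{\rm p}\rangle_T}\to0\quad\Longleftrightarrow\quad \sigma N^{3/4}\to0. \tag{2}$$
*If $\sigma N^{3/4}\to\infty$, then $\inf_T\langle K\rangle_T/\langle K_{\rm p}\rangle_T\to0$.*

The failure follows from a law which also holds for chains with many bands. We make the following assumption.

**(A)** The eigenvalues $\epsilon_1(k)<\dots<\epsilon_m(k)$ of $h(k)$ are simple for all real $k$, and $\epsilon_\beta''\ne0$ wherever $\epsilon_\beta'=0$.

The bands may overlap in energy. An extremum $c$ has a momentum $k_c$, an energy $E_c$, a curvature $b_c=\epsilon_\beta''(k_c)$, a unit eigenvector $u_c$, and a coupling $w_c=\mathbb E\langle u_c,V_0u_c\rangle^2$. The $E_c$ are called critical energies. Let $v=\max_{\beta,k}|\epsilon_\beta'(k)|$, so that $N/v$ is the round-trip time. Finally, let $\mathcal A$ be the area under a standard Brownian excursion, and put
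$$\Phi(s)=\mathbb E\exp\!\big(-e^{-i\pi/4}s\,\mathcal A\big). \tag{3}$$

**Theorem 2.** *Assume (A). For every critical energy $E$ there is an entire function $F_E$ with the following property. For fixed $0<\theta<1/v$ and $Y<\infty$,*
$$\mathbb E\Big|\frac{\sqrt t}{N}S(t)-\sum_E e^{-itE}F_E(\sigma^2t^{3/2})\Big|^2\to0\qquad(t\to\infty), \tag{4}$$
*uniformly in $N\ge t/\theta$ and $\sigma^2t^{3/2}\le Y$. If $E$ is the energy of only one extremum $c$, and $c$ is a minimum, then*
$$F_E(y)=\frac{e^{-i\pi/4}}{\sqrt{2\pi|b_c|}}\;\Phi\Big(\frac{w_c\,y}{\sqrt{|b_c|}}\Big),\qquad y\ge0. \tag{5}$$
*For a maximum, the right side is replaced by its complex conjugate.*

For the ring with $t\le\theta N$, $\theta<1/2$, and bounded $s=\sigma^2t^{3/2}/\sqrt2$, this gives
$$K(t)=\frac{N}{\pi t}\Big[|\Phi(s)|^2\cos^2\!\big(2t-\tfrac\pi4+\arg\Phi(s)\big)+o(1)\Big]. \tag{6}$$
The tail is therefore damped at $t\sim\sigma^{-4/3}$, whereas (1) preserves it until $t\sim\sqrt N/\sigma$. Since (4) holds in mean square, the damping is visible in a single sample.

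The energy scale $\sigma^{4/3}$ is classical. It appears in the density of states for white noise [4] and at a lattice band edge [5]. Sadel and Schulz-Baldes [6] established it for the integrated density of states of infinite Jacobi matrices, and multichannel white-noise models have recently been solved [7]. Brownian self-intersection times are known to describe heat traces in white noise [8], and also the averaged wave function in real time [9]. These works suggest (3) formally. To obtain (4), one must also control the remainder of the spectrum, the overlapping bands and the sample fluctuations, to accuracy $N/\sqrt t$ and up to times proportional to $N$. Related work concerns local statistics at $\sigma\sim N^{-1/2}$ [10] and the damping of peaks in the form factor of nearly equidistant spectra [11]. The excursion area also occurs in a different role, as the law of the logarithm of a many-fermion form factor [12]. We know of no earlier determination of the range of (1).

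Section II proves Theorem 2 by summing the perturbation series of the trace. Section III proves Theorem 1. Section IV compares the results with the simulations of [1], and the appendix identifies the function $\Phi$.

## II. THE VAN HOVE TAIL – SUMMATION OF ALL ORDERS

Throughout this section $t$ is large and $N\ge t/\theta$. Constants $C$ depend only on $h$, the $B_a$ and $\theta$, unless stated otherwise. All limits are uniform in $N$, and $\|\cdot\|_2$ is the root mean square over the disorder.

The trace is entire in $\sigma$, so we may write $S=\sum_n\sigma^nS_n$. Then
$$\frac{\sqrt t}{N}S=\sum_{n\ge0}(\sigma^2t^{3/2})^{n/2}\,\hat S_n,\qquad \hat S_n=\frac{S_n}{Nt^{3n/4-1/2}}. \tag{7}$$
Let $G=(H_0-z)^{-1}$. Expand the resolvent of $H$ in Cauchy's formula, use $n\,\mathrm{Tr}\,G(VG)^n=\partial_z\mathrm{Tr}(VG)^n$, and integrate by parts. For $n\ge2$ and every $\eta>0$ this gives
$$S_n=\frac{(-1)^nt}{2\pi n}\int_{\mathbb R+i\eta}e^{-itz}\,\mathrm{Tr}(VG)^n\,dz. \tag{8}$$
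We shall choose $\eta$ separately for each order.

### A. A bound on the high orders

Let $\mu=N^{-1}\sum_{\beta,k}\delta_{\epsilon_\beta(k)}$, and let $d(E)$ be the distance from $E$ to the critical energies. Assumption (A) implies $d(\epsilon_\beta(k))^{1/2}\le C|\epsilon_\beta'(k)|$. Counting momenta on each monotone piece of each band, we get
$$\mu([E-\delta,E+\delta])\le C\int_{E-\delta}^{E+\delta}d(x)^{-1/2}dx+\frac CN .$$
The left side vanishes unless $d(E)\le\delta+C$. For $\delta\ge1/t$ the term $C/N$ can therefore be absorbed:
$$\mu([E-\delta,E+\delta])\le C\delta\,(\delta+d(E))^{-1/2}. \tag{9}$$
A dyadic decomposition gives, for $\eta\ge1/t$,
$$\rho(E+i\eta):=\frac1N\mathrm{Tr}|G|\le C\sum_{j\ge0}(2^j\eta+d(E))^{-1/2}\le C\eta^{-1/2}\Big(1+\frac{d(E)}\eta\Big)^{-3/7}. \tag{10}$$

We use two standard inequalities for a Gaussian sum $X=\sum_i\omega_iX_i$ of Hermitian matrices. For $n\ge2$,
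$$\mathbb E\,\mathrm{Tr}|X|^n\le(Cn)^{n/2}\,\mathrm{Tr}\Big(\sum_iX_i^2\Big)^{n/2},\qquad \big\|\mathrm{Tr}|X|^n\big\|_2\le3^{n/2}\,\mathbb E\,\mathrm{Tr}|X|^n. \tag{11}$$
The first is the noncommutative Khintchine inequality [13], which Black, Drogin and Hernández have applied to the Anderson model [14]. The second is Gaussian hypercontractivity for the Schatten norm of $X$.

**Lemma 1.** *Let $n\ge2$, let $Q\ge0$ be translation invariant, and suppose $|R_i|\le Q$ and $|R_i^*|\le Q$ for all $i$. Then*
$$\|\mathrm{Tr}(VR_1\cdots VR_n)\|_2\le(Cn\,N^{-1}\mathrm{Tr}\,Q)^{n/2}\,\mathrm{Tr}\,Q^{n/2}.$$

*Proof.* Polar decomposition gives $R_i=Q^{1/2}W_iQ^{1/2}$ with $\|W_i\|\le1$. By Hölder's inequality the trace is at most $\mathrm{Tr}|X|^n$ in modulus, where $X=Q^{1/2}VQ^{1/2}$. For this Gaussian sum,
$$\sum_{x,a}X_{xa}^2=Q^{1/2}\Big(1\otimes\sum_aB_aQ(0,0)B_a\Big)Q^{1/2}\le C\,(N^{-1}\mathrm{Tr}\,Q)\,Q .$$
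Now apply (11). ∎

Taking $Q=|G|$ and using $\|G\|\le1/\eta$, we find
$$\|\mathrm{Tr}(VG)^n\|_2\le(Cn)^{n/2}N\eta^{1-n/2}\rho^{\,n/2+1}. \tag{12}$$
For $n\ge3$ we have $\frac37(\frac n2+1)\ge\frac{15}{14}>1$. Hence (10) yields $\int\rho^{\,n/2+1}dE\le C^n\eta^{1/2-n/4}$, and (8) gives
$$\|S_n\|_2\le C^nn^{n/2}\,Nt\,e^{t\eta}\,\eta^{3/2-3n/4}.$$
With $\eta=n/t$ this becomes
$$\|\hat S_n\|_2\le C^nn^{-n/4},\qquad n\ge3. \tag{13}$$
The series (7) thus converges uniformly for $\sigma^2t^{3/2}\le Y$, however large $Y$ is. It remains to find the limit of each term.

### B. Orders zero, one and two

Let $U(r)$ be the diagonal block of $e^{-irH_0}$. Poisson summation gives
$$U(r)=\sum_{l\in\mathbb Z}\frac1{2\pi}\int_0^{2\pi}e^{-irh(k)+ilNk}\,dk .$$
For $0<r\le t$ and $l\ne0$, the phase in each band has a derivative of modulus at least $(1-\theta v)|l|N$. Two integrations by parts bound the sum of these terms by $CN^{-2}$. Stationary phase in the term $l=0$ then gives
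$$U(r)=r^{-1/2}\sum_c\gamma_ce^{-irE_c}P_c+O\big(r^{-1/2}(1+r)^{-1}\big), \tag{14}$$
where $P_c=u_cu_c^*$ and $\gamma_c=(2\pi|b_c|)^{-1/2}e^{-i\pi\,\mathrm{sgn}(b_c)/4}$. In particular,
$$\hat S_0=\sum_c\gamma_ce^{-itE_c}+o(1). \tag{15}$$

The term $S_1=-it\sum_x\mathrm{tr}\,V_xU(t)$ is a sum of independent centred variables. Therefore $\|\hat S_1\|_2\le Ct^{1/4}N^{-1/2}\to0$.

In second order, Duhamel's formula reads
$$S_2=-\frac t2\int_0^t\mathrm{Tr}\big(Ve^{-irH_0}Ve^{-i(t-r)H_0}\big)\,dr .$$
Its mean involves only $U(r)$ and $U(t-r)$. Inserting (14) produces the integrals
$$\int_0^1\frac{e^{-itr(E_c-E_{c'})}}{\sqrt{r(1-r)}}\,dr .$$
These equal $\pi$ if $E_c=E_{c'}$ and tend to zero otherwise. The remainder in (14) contributes $O(t^{-1/2})$ to $\mathbb E\hat S_2$. Thus
$$\mathbb E\hat S_2=-\frac\pi2\sum_{E_c=E_{c'}}\gamma_c\gamma_{c'}\,\mathbb E|\langle u_c,V_0u_{c'}\rangle|^2\,e^{-itE_c}+o(1). \tag{16}$$

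The variance needs care because $t$ may be of order $N$. The variable $S_2$ is a translation invariant quadratic form in the $\omega_{xa}$. Its variance is at most twice the sum of the squared moduli of its coefficients. By Parseval's identity, $\mathrm{Var}\,\hat S_2$ is bounded by a finite sum of terms $CN^{-2}\sum_p|I(p)|^2$. Here $p$ is a Bloch momentum and
$$I(p)=t\int_0^1dr\,\frac1N\sum_k\phi(k,p)\,e^{-itf(k)},\qquad f(k)=r\epsilon_\beta(k)+(1-r)\epsilon_{\beta'}(k-p).$$
The amplitude $\phi=\mathrm{tr}\,B_aP_\beta(k)B_{a'}P_{\beta'}(k-p)$, formed from the band projectors, is smooth. We estimate $I$ in two ways.

First integrate over $r$. Using (10) and then (9), we get
$$\frac1N\sum_p|I(p)|\le\frac C{N^2}\sum_{k,k'}\min\Big(t,\frac1{|\epsilon_\beta(k)-\epsilon_{\beta'}(k')|}\Big)\le C\int\rho(E+i/t)\,\mu(dE)\le Ct^{1/14}.$$

Next replace each term of the sum over $k$ by its average over the $\lceil Nt^{-2/3}\rceil$ consecutive momenta starting at $k$. This leaves the sum unchanged. Within such a block, $\phi$ is constant and $tf$ is linear up to $O(t^{-1/3})$. Since $t|f'|/N\le\theta v<1$, the resulting geometric average is at most
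$$C\min\big(1,t^{-1/3}|f'(k)|^{-1}\big)\le C\min\big(1,t^{-1/6}|f'(k)|^{-1/2}\big).$$
The function $f'(k)$ is affine in $r$ and equals $\epsilon'_\beta(k)$ at $r=1$. Hence $\int_0^1|f'|^{-1/2}dr\le C|\epsilon_\beta'(k)|^{-1/2}$. The zeros of $\epsilon_\beta'$ are simple, so averaging over $k$ gives $|I(p)|\le Ct^{5/6}$.

Combining the two estimates, $\mathrm{Var}\,\hat S_2\le Ct^{19/21}/N\to0$.

### C. The limit of a fixed higher order

Fix $n\ge3$ and take $\eta=1/t$ in (8). By (10) and (12), the energies with $d(E)>M/t$ contribute at most $C_nM^{-1/14}$ to $\|\hat S_n\|_2$. On the remaining energies write $z=E+\zeta/t$, with $E$ critical and $\mathrm{Im}\,\zeta=1$. By dominated convergence it suffices to find, for fixed $\zeta$, the mean square limit of
$$\frac{\mathrm{Tr}(VG)^n}{Nt^{3n/4-1/2}}. \tag{17}$$
Constants may now depend on $n$ and $\zeta$.

Introduce the continuous, exponentially decaying functions
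$$g_c(y)=\frac1{2\pi}\int\frac{e^{i\kappa y}\,d\kappa}{b_c\kappa^2/2-\zeta}.$$
Define a translation invariant operator by
$$\tilde G(x,y)=\sqrt t\sum_{c:\,E_c=E}e^{ik_c(x-y)}g_c\Big(\frac{x-y}{\sqrt t}\Big)P_c$$
when $x-y$ is represented by an integer of modulus less than $N/2n$, and by zero otherwise. By Poisson summation, the term $c$ has the symbol
$$\frac{P_c}{b_c(k-k_c)^2/2-\zeta/t}+O(1),\qquad|k-k_c|\le\pi .$$

Near $k_c$, this differs from the contribution of the corresponding band to $G$ by at most $C+C|k-k_c|/[(k-k_c)^2+1/t]$. All other parts of the bands either avoid $E$ or cross it with nonzero slope. A crossing at $k'$ contributes at most $C/(|k-k'|+1/t)$. Consequently $R=G-\tilde G$ satisfies
$$\|R\|\le Ct,\qquad N^{-1}\mathrm{Tr}|R|\le C\log t .$$
Both $G$ and $\tilde G$ have norm $O(t)$ and trace norm $O(N\sqrt t)$. Put $L=t^{1/(2n)}$ and
$$Q=|G|+|\tilde G|+|\tilde G^*|+L|R|+L|R^*|.$$
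The triangle inequality for Schatten norms gives $\mathrm{Tr}\,Q\le CN\sqrt t$ and $\mathrm{Tr}\,Q^{n/2}\le CNt^{(n-1)/2}$. Replace the factors $G$ in (17) by $\tilde G$ one at a time, and apply Lemma 1 with one factor equal to $LR$. The total error is $O(1/L)$.

It remains to evaluate $\mathrm{Tr}(V\tilde G)^n$ by Wick's rule. The cutoff prevents a closed path of $n$ steps from winding around the ring.

The variance is a sum over pairings which connect two copies of the cycle. Each pairing leaves a connected graph with $n$ sites. Summing along a spanning tree bounds its contribution by $Ct^nNt^{(n-1)/2}$. After normalization, the variance is $O(\sqrt t/N)$.

The mean vanishes for odd $n$. For $n=2j$, each pairing leaves $j$ sites, and translation invariance gives a factor $N$. The other $j-1$ summations form a Riemann sum of mesh $t^{-1/2}$. Its summand is a continuous, exponentially decaying function multiplied by a fixed lattice plane wave. The Riemann sum tends to the integral if the plane wave is constant, and to zero otherwise. Thus (17) has a deterministic limit.

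Together with Section II B, we have shown that for every $n\ge0$ there are constants $f_{E,n}$, vanishing for odd $n$, such that
$$\Big\|\hat S_n-\sum_Ee^{-itE}f_{E,n}\Big\|_2\to0 .$$
Averaging over $t$ and using (13) gives $|f_{E,n}|\le C^nn^{-n/4}$ for $n\ge3$, with the constant of (13). Hence $F_E(y)=\sum_jf_{E,2j}\,y^j$ is entire, and (4) follows from (7) and (13).

If $c$ is the only extremum at $E$, the plane waves cancel around the cycle, and each pair contributes $w_c$. For $j\ge2$ we obtain
$$f_{E,2j}=\frac{w_c^j}{4\pi j}\int_{\mathbb R+i}e^{-i\zeta}M_j(\zeta)\,d\zeta,\qquad M_j=\sum_{\text{pairings}}\int\prod_{l=1}^{2j}g_c(y_l-y_{l+1}). \tag{18}$$
In the last integral paired variables are identified, $y_1=y_{2j+1}=0$, and the other $j-1$ variables range over $\mathbb R$. The appendix shows that, for a minimum,
$$f_{E,2j}=\gamma_c\Big(-\frac{e^{-i\pi/4}w_c}{\sqrt{b_c}}\Big)^j\frac{\mathbb E\mathcal A^j}{j!}, \tag{19}$$
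and that a maximum gives the complex conjugate, with $|b_c|$ in place of $b_c$. Since $\mathbb E\mathcal A=\sqrt{\pi/8}$, equations (15) and (16) give the same values for $j=0,1$. Summation over $j$ yields (5). This proves Theorem 2. ∎

## III. THE ANDERSON RING – THE RANGE OF THE FIRST-ORDER FORMULA

### A. Failure at and above the threshold

Suppose that $\sigma N^{3/4}$ is bounded below along a subsequence. Choose a fixed $\xi>0$ so small that $T=\xi\sigma^{-4/3}\le N/8$ along it. Then $T\to\infty$, and $\alpha\le\sigma\sqrt t\to0$ on $[T,2T]$. It follows that $K_{\rm p}=(1+o(1))K_0+o(1)$ there.

Apply (6) to both $K_0$ and $K$, and average the rapidly oscillating cosine. We find
$$\langle K_{\rm p}\rangle_T=\frac{N}{2\pi T}(\log2+o(1)),\qquad \frac{\langle K\rangle_T}{\langle K_{\rm p}\rangle_T}\to\Lambda(\xi):=\frac1{\log2}\int_1^2\Big|\Phi\Big(\frac{(\xi r)^{3/2}}{\sqrt2}\Big)\Big|^2\frac{dr}r .$$
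Since $|\Phi(s)|\le\mathbb Ee^{-s\mathcal A/\sqrt2}$ and $\mathcal A>0$, we have $\Lambda(\xi)<1$. Also $\langle K_{\rm p}\rangle_T$ is bounded below, so the supremum in (2) does not tend to zero.

If $\sigma N^{3/4}\to\infty$, every $\xi$ is admissible. As $\Lambda(\xi)\to0$ for $\xi\to\infty$, the last assertion of Theorem 1 follows.

From now on we assume $\sigma N^{3/4}\to0$ and take $N$ large.

### B. The levels which escape perturbation theory

The first-order shifts exceed the local gaps for about $\sigma N^{3/2}$ levels. This number can be far larger than $\sqrt N$, the typical size of the trace. These levels therefore cannot be discarded by the triangle inequality. We need a bound which retains their cancellations and is uniform in time.

Let $E_j$ and $E_j^0$ be the eigenvalues of $H$ and $H_0$ in increasing order. For a set $J$ of indices define
$$S_J=\sum_{j\in J}e^{-itE_j},\qquad S_J^0=\sum_{j\in J}e^{-itE^0_j},\qquad D_J(E)=\sum_{j\in J}\big(1_{E_j\le E}-1_{E_j^0\le E}\big).$$
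For the full index set, $D=n-n_0$ is the difference of the two counting functions. Because both spectra are ordered, the nonzero terms of $D(E)$ have a common sign. Hence $|D_J|\le|D|$.

**Lemma 2.** *For every realization, every $J$ and every $T>0$,*
$$\langle|S_J-S_J^0|^2\rangle_T\le CT\int|D_J(E+1/T)-D_J(E)|^2dE\le C'\sum_{j\in J}\big(1+|D(E_j^0)|\big).$$

*Proof.* The first inequality is Gallagher's [15]. The Fourier transform of $D_J(E+1/T)-D_J(E)$ is $(S_J-S_J^0)(e^{it/T}-1)/it$. The last factor has modulus at least $(\sin1)/T$ on $[T,2T]$, and Plancherel's theorem applies.

For the second inequality use
$$(x-y)^2\le2\,\big|\,x|x|-y|y|\,\big|\qquad(x,y\in\mathbb R).$$
It bounds the middle expression by a constant times the total variation of $D_J|D_J|$. This function has compact support, so its variation is twice the sum of its downward jumps. They occur only at the points $E_j^0$ with $j\in J$, where $D_J$ drops by at most 2. Each downward jump of $D_J|D_J|$ is therefore at most $4(|D(E_j^0)|+2)$. ∎

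The right side involves the counting function only at deterministic energies, where it is easy to estimate.

**Lemma 3.** *For every random set $J$,*
$$\mathbb E\sum_{j\in J}\big(1+|D(E_j^0)|\big)\le C\big(\mathbb E|J|+1+N^2\sigma^{4/3}\big).$$

*Proof.* We use Prüfer phases, as in [16]. Let $E=2-2\cos k$ with $0<k<\pi$. Write the solution of the difference equation with $\psi_0=0$ in the form $\psi_x=r_x\sin\vartheta_x$, $\psi_{x-1}=r_x\sin(\vartheta_x-k)$. Then $\vartheta_1=k$ and
$$\cot(\vartheta_{x+1}-k)=\cot\vartheta_x+\frac{\sigma\omega_x}{\sin k}.$$
Thus $\vartheta_{x+1}-k$ is obtained from $\vartheta_x$ by following the flow $\dot\vartheta=-\sin^2\vartheta$ for the time $\sigma\omega_x/\sin k$. Taylor's formula gives, with an absolute constant in the remainder,
$$\vartheta_{x+1}=\vartheta_x+k-\frac{\sigma\omega_x}{\sin k}\sin^2\vartheta_x+O\Big(\frac{\sigma^2\omega_x^2}{\sin^2k}\Big).$$

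Opening the ring is a perturbation of rank two. Sturm's oscillation theorem therefore gives $n(E)=\vartheta_{N+1}/\pi+O(1)$, while $n_0(E)=Nk/\pi+O(1)$. The terms linear in $\omega_x$ sum to a martingale $\mathcal M$ with $\mathbb E\mathcal M^2\le N\sigma^2/\sin^2k$. Since $|\mathcal M|\le1+\mathcal M^2$,
$$|D(E)|\le C+X(E),\qquad X(E)\ge0,\qquad\mathbb EX(E)\le\frac{CN\sigma^2}{\sin^2k}. \tag{20}$$

The sum of $\mathbb EX(E_j^0)$ over all levels with $\sin k\ge\sigma^{2/3}$ is at most $CN^2\sigma^{4/3}$. The constant terms, summed over $J$ only, give $C\,\mathbb E|J|$.

There remain $O(1+N\sigma^{2/3})$ levels at the two edges. Let $E_*<2$ be the energy at which $\sin k=\sigma^{2/3}$. For $E\le E_*$, monotonicity gives $|D(E)|\le n_0(E_*)+|D(E_*)|$. By (20), the mean of this bound is $O(1+N\sigma^{2/3})$. The upper edge is treated in the same way, using $N-n$ and $N-n_0$. These levels contribute $O(1+N^2\sigma^{4/3})$ in total. ∎

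### C. The regular doublets

Put $k_q=2\pi q/N$ and $e_q=2-2\cos k_q$ for $0\le q\le N/2$. Then $E^0_{2q}=E^0_{2q+1}=e_q$ for $1\le q<N/2$. For $p\ne q$,
$$|e_p-e_q|=4\sin\frac{|k_p-k_q|}2\,\sin\frac{k_p+k_q}2\ge\frac{|p-q|}{CN}\Big(\sin k_q+\frac1N\Big). \tag{21}$$

Let $Z_q=N^{-1/2}\sum_x\omega_xe^{2ik_qx}$. This is a standard complex Gaussian for $1\le q<N/2$, $q\ne N/4$. The first-order splitting is $\delta_q=2\sigma|Z_q|/\sqrt N$. Call the doublet $q$ *regular* if $q\ne N/4$, $\sin k_q\ge1/\log N$, and
$$\max_{j=2q,\,2q+1}|E_j-e_q|\le N^{-9/8},\qquad|E_{2q+1}-E_{2q}-\delta_q|\le N^{-1/8}\delta_q. \tag{22}$$

**Lemma 4.** *The set $J$ of indices outside the regular doublets satisfies $\mathbb E|J|=o(N)$.*

*Proof.* The conditions $q\ne N/4$ and $\sin k_q\ge1/\log N$ exclude $O(N/\log N)$ doublets. We show that each remaining doublet satisfies (22) with probability tending to one, uniformly in $q$.

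Let $P$ project on the unperturbed doublet, and let $W=|H_0-e_q|$. Inverse powers of $W$ are taken to be zero on the range of $P$. By (21), $W^{-1}(x,x)\le C\log^2N$. Hence
$$\mathbb E\|W^{-1/2}\sigma VW^{-1/2}\|_{\rm HS}^2\le CN\sigma^2\log^4N\to0,\qquad\mathbb E\|W^{-1/2}\sigma VP\|_{\rm HS}^2\le C\sigma^2\log^2N .$$
With probability tending to one, the first norm is at most $1/4$ and the square of the second is at most $\sigma^2\log^3N$. We may also assume $|Z_0|\le\log N$ and $1/\log N\le|Z_q|\le\log N$. On this event the Cauchy–Schwarz inequality gives
$$\pm\sigma(V-PVP)\le\tfrac12W+\lambda P,\qquad\lambda=4\sigma^2\log^3N .$$

So $H$ lies between the two operators $H_0+\sigma PVP\pm(\frac12W+\lambda P)$, which commute with $P$. On the complement of $P$, each has exactly $2q-1$ eigenvalues below $e_q$, and none within $1/(CN\log N)$ of $e_q$. On the range of $P$, their eigenvalues lie within $N^{-9/8}$ of $e_q$. By the min–max principle, $E_{2q}$ and $E_{2q+1}$ differ by at most $\lambda$ from $e_q+\sigma N^{-1/2}(Z_0\mp|Z_q|)$. Since $\lambda/\delta_q\le2N^{-1/4}\log^4N$, this implies (22). ∎

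For this set $J$, Lemmas 2–4 give
$$\sup_{T>0}\mathbb E\langle|S_J-S_J^0|^2\rangle_T\le o(N)+CN(\sigma N^{3/4})^{4/3}=o(N). \tag{23}$$

### D. The form factor below the threshold

We distinguish two ranges of $T$. All errors are uniform within each range.

**The range $T\le N\log^3N$.** By (21) and (22), $|D_{J^c}|\le2$, and its support has measure $O(N^{-1/8})$. The first inequality of Lemma 2 gives
$$\langle|S_{J^c}-S^0_{J^c}|^2\rangle_T\le CTN^{-1/8}=o(N).$$
With (23) we obtain $\langle K\rangle_T^{1/2}=\langle K_0\rangle_T^{1/2}+o(1)$. In this range $\alpha\le2\sigma\sqrt N\log^3N\to0$, so that $K_{\rm p}=K_0+o(1)(1+K_0)$. The quotient in (2) therefore tends to zero.

**The range $T\ge N\log^3N$.** By (21),
$$\sum_{p\ne q}\frac1{T|e_p-e_q|}\le\frac{CN^2\log^2N}T=o(N). \tag{24}$$
Since $|\langle e^{-itx}\rangle_T|\le2/(T|x|)$, we have $\langle|S_J^0|^2\rangle_T\le2|J|+o(N)$. Thus (23) implies $\mathbb E\langle|S_J|^2\rangle_T=o(N)$.

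Levels in different regular doublets $p,q$ are at least $|e_p-e_q|/2$ apart. Using (24) again,
$$\langle|S_{J^c}|^2\rangle_T=\sum_{q\ \rm regular}\big[2+2\chi\big(T(E_{2q+1}-E_{2q})\big)\big]+o(N),\qquad\chi(x)=\frac{\sin2x-\sin x}x .$$
Both $\chi(x)$ and $x\chi'(x)$ are bounded. By (22) we may replace each splitting by $\delta_q$, with total error $o(N)$. By Lemma 4 we may then restore the missing doublets, with mean error $o(N)$. For $q\ne N/4$ we have $\mathbb E\chi(T\delta_q)=\langle A(2\alpha)\rangle_T$. The cross term between $S_J$ and $S_{J^c}$ is $o(N)$ by the Cauchy–Schwarz inequality. Hence
$$\langle K\rangle_T=1+\langle A(2\alpha)\rangle_T+o(1). \tag{25}$$

It remains to show that the last term of (1) is negligible. Integration by parts in $A(\alpha)=\int_0^\infty2re^{-r^2}\cos(\alpha r)\,dr$ shows that $\alpha A'(\alpha)$ is bounded. So $A(\alpha)^2$ has variation $O(1)$ on $[T,2T]$, and
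$$|\langle A(\alpha)^2e^{-itx}\rangle_T|\le\frac C{T|x|}.$$
Up to $O(1/N)$, the function $K_0-2$ is a sum of the exponentials $e^{-it(e_p-e_q)}$, $p\ne q$, with coefficients at most $4/N$. By (24), $\langle A(\alpha)^2(K_0-2)\rangle_T=o(1)$. Comparison with (25) completes the proof of Theorem 1. ∎

## IV. COMPARISON WITH THE EARLIER SIMULATIONS AND DISCUSSION

The ring simulation displayed in [1] has $N=32$ and $\sigma=0.008$. There $\sigma N^{3/4}\approx0.11$, and $s<0.003$ throughout $\tau<1/\pi$. The agreement reported with (1) is thus consistent with Theorem 1. For a longer ring the two predictions separate. At $N=4096$, $\sigma=0.004$ and $t=1024$, the ring is still metallic, with $N\sigma^2\approx0.07$. The damping factor in (1) is $0.996$, while the one in (6) is about $0.72$. These numbers are values of the two formulas; we have not simulated this ring.

The discrepancy has a simple interpretation. A wave packet at a band extremum explores about $\sqrt t$ cells. The mean potential which it sees is of size $\sigma t^{-1/4}$, so its phase has variance of order $\sigma^2t^{3/2}$. First-order theory averages the potential over all $N$ cells, and obtains the much smaller variance $\alpha^2$.

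Some restrictions remain. Theorem 1 concerns window averages, and it does not assert that the late-time expression (25) fails above the threshold. Theorem 2 requires a fixed unit cell and bounded $\sigma^2t^{3/2}$, and it does not address the short-time semiclassical formula of [1]. When several extrema share an energy, as do time-reversed partners at $\pm k_c$, the limit (4) holds, but we have no closed form for $F_E$.

## APPENDIX

We evaluate (18). Let $\ell(x)$ be the local time of a Brownian bridge of duration $T$, and put $\mathcal Y_T=\int\ell(x)^2dx$. We use the known identity in law [17]
$$\mathcal Y_T\overset{d}{=}2T^{3/2}\mathcal A .$$

First take $b_c=1$ and $\zeta=-\lambda<0$. Then $g_c(y)=\int_0^\infty e^{-\lambda r}p_r(y)\,dr$, where $p_r$ is the Gaussian density of variance $r$. Thus $M_j(-\lambda)=\int_0^\infty e^{-\lambda T}m_j(T)\,dT$, with
$$m_j(T)=\int_{r_1+\dots+r_{2j}=T}\ \sum_{\text{pairings}}\int\prod_{l=1}^{2j}p_{r_l}(y_l-y_{l+1}).$$

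Now compute $p_T(0)\,\mathbb E\mathcal Y_T^j$ by Kac's moment formula, ordering the $2j$ visiting times as $t_1<\dots<t_{2j}$. Each pairing occurs $2^jj!$ times. Integration over a common translation of the visited points merges the first and last Gaussian kernels into one, of duration $r_{2j}=T-t_{2j}+t_1$. Integration over $t_1$ then gives a factor $r_{2j}$. The sum over pairings is cyclically symmetric, so this factor may be replaced by $T/2j$. Therefore
$$\frac{p_T(0)\,\mathbb E\mathcal Y_T^j}{2^jj!}=\frac T{2j}\,m_j(T).$$

Take the Laplace transform, continue analytically in $\zeta$, and restore $b_c>0$ by scaling. The result is
$$\frac{M_j(\zeta)}{2j}=\frac{b_c^{-(j+1)/2}}{\sqrt{2\pi}}\,\frac{\mathbb E\mathcal A^j}{j!}\,\Gamma(\nu)\,(-\zeta)^{-\nu},\qquad\nu=\frac{3j-1}2 .$$
Laplace inversion gives
$$\frac1{2\pi}\int_{\mathbb R+i}e^{-i\zeta}(-\zeta)^{-\nu}d\zeta=\frac{e^{i\pi\nu/2}}{\Gamma(\nu)},\qquad e^{i\pi\nu/2}=e^{-i\pi/4}\,(-e^{-i\pi/4})^j ,$$
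which proves (19). Under $(b_c,\zeta)\mapsto(-b_c,-\bar\zeta)$, the function $g_c$ becomes $-\bar g_c$ and $e^{-i\zeta}$ is conjugated. This gives the statement for a maximum.

Finally, $\Phi$ can be expressed through the zeros $-a_l$ of the Airy function. The Darling–Louchard formula [18] is
$$\mathbb Ee^{-w\mathcal A}=\sqrt{2\pi}\,w\sum_{l\ge1}\exp\big(-2^{-1/3}a_lw^{2/3}\big),\qquad w>0 .$$
Both sides are analytic for $|\arg w|<3\pi/4$. Hence, for $s>0$,
$$\Phi(s)=\sqrt{2\pi}\,e^{-i\pi/4}s\sum_{l\ge1}\exp\big(-2^{-1/3}e^{-i\pi/6}a_ls^{2/3}\big).$$
For small $s$, (3) gives $|\Phi(s)|^2=1-\frac{\sqrt\pi}2s+O(s^2)$. For large $s$, the first term of the series gives $|\Phi(s)|^2\sim2\pi s^2\exp(-\sqrt3\,2^{-1/3}a_1s^{2/3})$.
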